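# A short proof of exact penalization by the directional minimal time function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apetrii, Durea and Strugariu proved that, in a normed space, the directional minimal time function is a local exact penalty term for minimizing a locally Lipschitz function over a closed set. We give a direct proof, with the same penalty constant, which uses neither the distance function nor Clarke's penalization principle. The argument needs only lower semicontinuity at the solution and a one-sided Lipschitz estimate along the chosen direction. Under the cone versions of these two conditions, it also applies to Pareto and weak Pareto solutions with respect to a closed convex pointed cone.

*MSC:* 90C30, 90C29, 49J52

*Keywords:* Exact penalization; Directional minimal time function; Pareto efficiency

## 1. Introduction

Exact penalization removes the constraint $x\in M$ from an optimization problem by adding to the objective a term that vanishes on $M$, in such a way that a given solution remains a solution. For Lipschitz objectives the classical term is a multiple of the distance to $M$ (Clarke [5, Proposition 2.4.3]; see Ye [10] for vector problems). Apetrii, Durea and Strugariu [1, Theorem 2.1] showed that one may use instead the time needed to reach $M$ in a fixed direction $u$. This function, denoted by $T_u(\cdot,M)$, was studied by Nam and Zălinescu [9].

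The proof in [1] has two parts. The first establishes the error bound $d(\cdot,M)\le\|u\|T_u(\cdot,M)$. The second is the local form of Clarke's argument, as in [6, Theorem 1.1]: one selects an almost nearest point of $M$, shrinks the neighborhood to keep that point under control, and lets the approximation error tend to zero. The shortest earlier proof known to us is this one with the second part replaced by a citation. Passing through the distance is also the usual route for other penalty terms (see, for instance, [4, Lemma 3.1]).

The purpose of this note is to show that both parts can be dropped. A point that beats the solution in the penalized problem pays a penalty smaller than its gain in the objective. Near the solution this gain is small, so the point reaches $M$ in a short time, and the point where it lands beats the solution in the constrained problem. Reading the smallness of a penalty from the penalized inequality is an old device in the convergence theory of exterior penalty methods [7], and a sequential argument by contradiction for the distance penalty appears in [2]. Our contribution is the observation that, for $T_u$, this device is the whole proof. The proof in [1] is already elementary, so the gain is one of economy.

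The note is organized as follows. Section 2 proves [1, Theorem 2.1], which we take as the main theorem of that paper, and records what the proof actually uses. Section 3, which is not needed for Section 2, applies the same argument to vector problems. The paper [1] also treats vector problems and directionally Lipschitz objectives, in a part to which we did not have access. We therefore claim no priority for the statements of Corollary 2.2 and Theorem 3.1, and we do not discuss the necessary optimality conditions of [1].

All spaces are real normed spaces, $B(x,r)$ is the open ball of center $x$ and radius $r$, and $d(x,A)$ is the distance from $x$ to a set $A$.

## 2. The penalization theorem

Let $M$ be a nonempty closed subset of a normed space $X$, and let $u\in X\setminus\{0\}$. The directional minimal time function is

$$T_u(x,M):=\inf\{t\ge 0\mid x+tu\in M\},\qquad \inf\emptyset:=+\infty. \tag{2.1}$$

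It vanishes on $M$. For $s:X\to\mathbb R\cup\{+\infty\}$, consider the problem

$$(\mathcal P_s)\qquad \min s(x)\quad\text{subject to } x\in M.$$

As usual, $s$ is Lipschitz around $\bar x$ with constant $L$ if it is finite on a neighborhood of $\bar x$ and $|s(x)-s(y)|\le L\|x-y\|$ there (see also Remark 2.4).

**Theorem 2.1** ([1, Theorem 2.1]). *Let $\bar x\in M$ be a local solution of $(\mathcal P_s)$, and let $s$ be Lipschitz around $\bar x$ with constant $L>0$. Then, for each $u\in X\setminus\{0\}$, the function $s+L\|u\|T_u(\cdot,M)$ has an unconstrained local minimum at $\bar x$.*

**Proof.** Otherwise, by (2.1), there are $x_n\to\bar x$ and $t_n\ge0$ such that $x_n+t_nu\in M$ and

$$s(x_n)+L\|u\|t_n<s(\bar x). \tag{2.2}$$

Since $s(x_n)\to s(\bar x)$, this forces $t_n\to0$. The feasible points $x_n+t_nu$ therefore tend to $\bar x$, and for large $n$

$$s(x_n+t_nu)\le s(x_n)+L\|u\|t_n<s(\bar x),$$

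which contradicts the local optimality of $\bar x$. $\square$

The proof does not use the closedness of $M$, and it uses only a small part of the Lipschitz property.

**Corollary 2.2.** *Let $\bar x\in M$ be a local solution of $(\mathcal P_s)$ at which $s$ is finite and lower semicontinuous. Let $u\neq0$ and $c>0$, and suppose that $s(x+tu)\le s(x)+ct$ for all $(x,t)$ near $(\bar x,0)$ with $t\ge0$. Then $\bar x$ is a local minimum point of $s+cT_u(\cdot,M)$.*

**Proof.** Repeat the proof above with $c$ in place of $L\|u\|$. Relation (2.2) still forces $t_n\to0$, because $\limsup_n\,(s(\bar x)-s(x_n))\le0$. $\square$

**Remark 2.3.** Theorem 2.1 does not specify a neighborhood, but the proof in [1] yields $B(\bar x,r/3)$ when the Lipschitz and minimality properties hold on $B(\bar x,r)$. An explicit radius can also be obtained without approximation. Take $x\in B(\bar x,r/2)$ and $t\ge0$ with $x+tu\in M$. Of the two points $\bar x$ and $x+tu$, let $y$ be one that is nearer to $x$. Then $\|y-x\|<r/2$, so $y\in M\cap B(\bar x,r)$ and

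$$s(\bar x)\le s(y)\le s(x)+L\|y-x\|\le s(x)+L\|u\|t.$$

Taking the infimum over $t$ gives the conclusion on $B(\bar x,r/2)$. This choice of $y$ is the one behind the familiar identity $d(x,M)=d(x,M\cap B(\bar x,r))$ for such $x$.

**Remark 2.4.** The proof in [1] mentions in passing that $s$ is Lipschitz relative to its domain $\operatorname{dom}s:=\{x\mid s(x)<+\infty\}$. This weaker property suffices if the points of $M$ near $\bar x$ belong to $\operatorname{dom}s$, which is what that proof uses when it applies the Lipschitz inequality at an almost nearest point. Our proof covers this case unchanged, since $x_n\in\operatorname{dom}s$ by (2.2) and $x_n+t_nu\in\operatorname{dom}s$ for large $n$.

Without some such condition, the relative property is not enough. In the Euclidean plane, take $M=\mathbb R\times\{0\}$ and $u=(0,-1)$. Let $s(a,b)=a$ if $b\ge a^2$, and $s(a,b)=+\infty$ otherwise. Then $s$ is $1$-Lipschitz on its domain, and the origin solves $(\mathcal P_s)$ because $M\cap\operatorname{dom}s=\{0\}$. Yet $s+T_u(\cdot,M)$ takes the value $a+a^2<0$ at $(a,a^2)$ for $-1<a<0$.

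**Example 2.5.** Corollary 2.2 applies in cases where the distance is not an exact penalty term. In the Euclidean plane, let

$$s(a,b)=\sqrt[3]{a}+b,\qquad M=\mathbb R^2_+,\qquad \bar x=0,\qquad u=(0,1).$$

Then $s$ is continuous and $s(x+tu)=s(x)+t$, so the corollary applies with $c=1$. Indeed, $s+T_u(\cdot,M)$ equals $\sqrt[3]{a}+\max\{b,0\}$ for $a\ge0$, and $+\infty$ for $a<0$. On the other hand, for every $\tau>0$ and all $a<0$ close enough to $0$,

$$s(a,0)+\tau\, d((a,0),M)=-|a|^{1/3}+\tau|a|<0.$$

As $s$ is directionally Lipschitzian in the sense of [2], with direction $(-1,0)$, the example also shows that the distance penalization stated in [2, Theorem 1] needs an additional hypothesis.

## 3. The vector case

Let $K$ be a closed convex pointed cone in a normed space $Y$, let $e\in K\setminus\{0\}$, and let $f:X\to Y$. Write $Q$ for $K\setminus\{0\}$ or, if $K$ has nonempty interior, for $\operatorname{int}K$. In both cases

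$$Q\subset K\quad\text{and}\quad Q+K\subset Q. \tag{3.1}$$

We call $\bar x\in M$ a *local $Q$-minimum* of $f$ on $M$ if $f(\bar x)-f(x)\notin Q$ for all $x\in M$ near $\bar x$. The two choices of $Q$ give Pareto and weak Pareto solutions, respectively. A point at which $T_u(\cdot,M)=+\infty$ receives the penalized value $+\infty$ and never improves on $\bar x$.

**Theorem 3.1.** *Let $M$ be closed, let $\bar x$ be a local $Q$-minimum of $f$ on $M$, and let $u\ne0$ and $c>0$. Suppose that*

(i) *$d(f(x)-f(\bar x),K)\to0$ as $x\to\bar x$;*

(ii) *$f(x)+cte-f(x+tu)\in K$ for all $(x,t)$ near $(\bar x,0)$ with $t\ge0$.*

*Then $\bar x$ is a local $Q$-minimum of $f+cT_u(\cdot,M)e$ on $X$.*

**Proof.** Otherwise there are $x_n\to\bar x$ such that $t_n:=T_u(x_n,M)$ is finite and

$$q_n:=f(\bar x)-f(x_n)-ct_ne\in Q.$$

As $M$ is closed, the infimum in (2.1) is attained, so $x_n+t_nu\in M$. Since $q_n+K\subset K$,

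$$ct_n\,d(-e,K)=d(-ct_ne,K)\le d(-ct_ne,\,q_n+K)=d(f(x_n)-f(\bar x),K).$$

The right-hand side tends to $0$ by (i), and $d(-e,K)>0$ because $K$ is closed and pointed. Hence $t_n\to0$, and the feasible points $x_n+t_nu$ tend to $\bar x$. For large $n$, (ii) and (3.1) give

$$f(\bar x)-f(x_n+t_nu)=q_n+\big(f(x_n)+ct_ne-f(x_n+t_nu)\big)\in Q+K\subset Q,$$

which contradicts the minimality of $\bar x$. $\square$

**Remark 3.2.** Condition (i) is the usual lower semicontinuity with respect to a cone (see [8]), and it holds whenever $f$ is continuous at $\bar x$. Both conditions hold, for every $u\neq0$ and with $c=L\|u\|$, if $f$ is $K$-Lipschitz around $\bar x$ with constant $L>0$ and vector $e$ (cf. [10]), that is, if

$$f(x)+L\|x-y\|e-f(y)\in K\quad\text{for all } x,y \text{ near }\bar x.$$

Indeed, $y=x+tu$ gives (ii), while $y=\bar x$ gives $d(f(x)-f(\bar x),K)\le L\|e\|\|x-\bar x\|$. No interior point of $K$ is needed for Pareto solutions. For a general account of the relation between exact penalization and optimality conditions, see [3].
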